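# The Exact Rank of Trained and Accumulated Low-Rank Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

Accumulated low-rank training rests on the claim that stochastic gradient descent (SGD) adds one unit of rank to an adapter per training example. The AccLoRT paper states this for arbitrary networks and duplicate-free data, and in that generality it is false. We determine the true rank for multilayer networks of any depth with a non-polynomial analytic activation, with all adapters trained simultaneously. Our formula holds for almost every initialization, every sequence of batches and every sequence of positive step sizes. In the first layer, the rank counts linearly independent inputs. In every later layer, it counts visits to examples, so a single example used $r$ times already fills a rank-$r$ adapter. We also prove that the ranks of successive trained adapters add, both over a frozen base and from scratch. Finally, from the third layer on, the singular values created in epoch $e$ of a fixed-order run have exact order $\eta^{2e-1}$ in the step size.

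## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2021) trains a layer $y=(W+AB)x$ with $W$ frozen and inner dimension $r$. AccLoRT (Anonymous) pretrains a model by repeatedly merging $AB$ into $W$ and drawing a new adapter. Its main result, Theorem 3.3 of that paper, concerns SGD with batch size $d$ on duplicate-free data, started from $A_0=0$ and a random $B_0$. It asserts that in any network, almost surely,
$$\operatorname{rank}A_t=\min(dt,r),\qquad \operatorname{rank}B_t=r. \tag{1}$$
The rank of the merged weight is then inferred from a result on sums of independent random matrices.

This leaves three gaps. Both equalities in (1) can fail (Example 3.1). The argument treats each input as new, so it does not cover a second epoch. Trained adapters are also not independent, since each is fitted after its predecessors and often on the same data. We therefore ask: *what rank does SGD actually produce when data are reused and adapters are merged?*

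We answer this for multilayer networks with analytic activations and generic initial weights.

- **An exact law for arbitrary batches and step sizes** (Theorem 3.3). Inputs may be linearly dependent and may recur in any order. Among analytic activations, the law holds precisely for the non-polynomial ones.
- **Additivity for trained adapters** (Theorem 4.1). We obtain the exact rank of the accumulated weight, and hence the exact number of merges needed for full rank.
- **The size of the new directions** (Theorem 5.1). For training in a fixed order, we find the order in the step size of every nonzero singular value, from the third layer on.

## 2 Related Works

**Rank of accumulated adapters.** Merging and restarting adapters is used in ReLoRA (Lialin et al., 2024) and Chain of LoRA (Xia et al., 2024). The closest statements to ours are Theorem 3.3 and Corollary 4.2 of AccLoRT. Anantha et al. (2026) prove that ranks add when adapters are confined to orthogonal subspaces and each trained mixing matrix is assumed to have full rank. Li et al. (2026) determine how many cycles are needed for every update to be representable. We study the matrices that SGD produces, with no constraint on their subspaces.

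**Generic rank in neural networks.** Baker et al. (2024) give upper bounds on gradient ranks. Proving a generic rank from analyticity and a single witness is a standard method (Nguyen & Hein, 2017; Madden & Thrampoulidis, 2023), and we apply it to whole trajectories. Lemma A.2 uses the classical differentiation argument of Leshno et al. (1993). Crăciun & Ghoshdastidar (2025) show that the SGD map is non-singular for almost every step size. That result does not apply here, because our step sizes are prescribed and the initialization $A=0$ lies in a null set.

**Spectra of updates.** Liu et al. (2026) analyze the expected effective rank of LoRA in a quadratic multi-index model. In a linear recurrent network, Schuessler et al. (2020) find that the first two singular values of the weight change are linear and cubic in the learning time. Theorem 5.1 establishes a full sequence of odd exponents for nonlinear networks under SGD. Its graded factorization resembles those used for kernel matrices in the flat limit (Barthelmé & Usevich, 2021).

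## 3 Theoretical Background

### 3.1 Networks and low-rank adapters

Fix widths $n_0,\dots,n_L$, with $L\ge1$, and a rank $1\le r<\min_k n_k$. On input $z\in\mathbb R^{n_0}$ the network computes
$$x^1=z,\qquad y^k=M^kx^k+b^k,\qquad x^{k+1}=\sigma(y^k)\quad(1\le k\le L),\qquad f(z)=Vx^{L+1}+c .$$
For LoRA, $M^k=W^k+A^kB^k$ with $A^k\in\mathbb R^{n_k\times r}$ and $B^k\in\mathbb R^{r\times n_{k-1}}$. The parameters $W^k,b^k,V,c$ are frozen.

Step $s$ uses a step size $\eta_s>0$, a finite nonempty set $S_s\subset\mathbb R^{n_0}\setminus\{0\}$, and a loss $\Lambda_s\big((f(z))_{z\in S_s}\big)$. An input that occurs several times in one batch is listed once, and its loss terms are added. Write $\delta^k=\partial\Lambda_s/\partial y^k(z)$. All layers are updated simultaneously by
$$A\leftarrow A-\eta_s\sum_{z\in S_s}\delta\,(Bx)^\top,\qquad B\leftarrow B-\eta_sA^\top\sum_{z\in S_s}\delta\,x^\top. \tag{2}$$

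Our theorems make two assumptions.

- **(H1)** $\sigma:\mathbb R\to\mathbb R$ is real analytic and is not a polynomial.
- **(H2)** Each $\Lambda_s$ is real analytic, and for each $z\in S_s$ the map $c\mapsto\nabla_{f(z)}\Lambda_s(c,\dots,c)$ is not identically zero.

(H1) covers tanh, sigmoid, softplus, GELU and SiLU. (H2) covers squared, logistic and cross-entropy losses with arbitrary labels. Batches and step sizes are fixed in advance. Random choices that are independent of the initialization are covered by conditioning.

### 3.2 Obstructions and an upper bound

**Example 3.1.** Take one layer $y=(W+AB)x$ on $\mathbb R^2$ with $r=1$ and $\eta=1$. Give an example $(x,v)$ the loss $v^\top y$. Use the batches $\{(e_1,e_1),(e_2,e_2)\}$ and $\{(-e_1,e_1),(-e_2,e_2)\}$, which contain no duplicates. The gradients with respect to the full weight are $I$ and $-I$. For every $B_0$,
$$A_1=-B_0^\top,\qquad B_1=B_0,\qquad A_2=0,\qquad B_2=0 .$$
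Both parts of (1) fail.

The next bound holds in any architecture.

**Proposition 3.2 (Upper bound).** *Run (2) from $A_0=0$. Let $\mathcal X$ and $\mathcal D$ be the spans of the layer inputs $x$ and of the error signals $\delta$ used before time $t$. Then $\operatorname{rank}A_t\le\min(r,\dim\mathcal X,\dim\mathcal D)$.*

*Proof.* The columns of $A_t$ lie in $\mathcal D$. By simultaneous induction in (2), the rows of $A_s$ and the columns of $B_s-B_0$ lie in $B_0\mathcal X$ for all $s\le t$. ∎

For instance, an adapter followed directly by a frozen scalar linear read-out has rank at most one at every step size. Some restriction on the network is therefore unavoidable.

### 3.3 Rank of LoRA under stochastic gradient descent

**Theorem 3.3.** *Assume (H1) and (H2). Let every $A_0^k=0$, and let the frozen parameters and the matrices $B_0^k$ have a joint density. For every sequence of batches and positive step sizes, almost surely, for all $t\ge0$,*
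$$\operatorname{rank}A^1_t=\min\Big(r,\ \dim\operatorname{span}\bigcup_{s<t}S_s\Big),\qquad \operatorname{rank}A^\ell_t=\min\Big(r,\ \sum_{s<t}|S_s|\Big)\quad(2\le\ell\le L),$$
*and $\operatorname{rank}B^\ell_t=r$ for all $\ell$.*

The proof is in Appendix C. With $d$ distinct inputs per batch, (1) thus holds beyond the first layer even if the same batch is used forever. The rank can exceed the size of the dataset, and the dimension of the output plays no role.

The difficulty is that a repeated example brings no new randomness. We construct a curve in parameter space along which the neurons decouple (Appendix B). In the limit, each first-layer neuron runs its own scalar gradient descent, and its outgoing weight acts as a free step size. Choosing that weight so that the first update has a critical point shows that the activations along the trajectory are linearly independent (Lemma A.3).

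**Sharpness.** If $\sigma$ is a polynomial of degree $D$, the inputs $e_1,2e_1,\dots,(D+2)e_1$ give vectors $x^2$ spanning at most $D+1$ dimensions. The law then fails at the first step when $r\ge D+2$. For ReLU with Gaussian parameters it fails with positive probability, because a layer can be inactive on the whole first batch. The frozen weights cannot be arbitrary, as $V=0$ shows. The input $0$ must be excluded, because training on it alone leaves $x^2$ constant.

**Larger architectures.** The loss $\Lambda_s$ may couple the inputs of a batch. The inputs may therefore be token features, and $\Lambda_s$ may include frozen analytic layers such as attention, subject to (H2). If the surrounding analytic network has adapters of its own, included in the joint density, the ranks in Theorem 3.3 remain lower bounds. Here $S_s$ and $\Lambda_s$ are computed with those adapters switched off. Indeed, setting their factors $B$ to zero keeps them at zero, and Lemma A.1 applies.

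## 4 Accumulation of Trained Adapters

Split the steps $0,\dots,t-1$ into consecutive nonempty cycles $C_1,\dots,C_p$. At the start of each cycle, every layer freezes its current adapter and receives a new one with $A=0$ and a random $B$. Let $A_i^\ell,B_i^\ell$ now denote the factors at the end of $C_i$, so that the final weight is $M^\ell=W^\ell+\sum_iA_i^\ell B_i^\ell$. Since $t$ is arbitrary, the last cycle may be unfinished. Put
$$\rho_i^1=\min\Big(r,\ \dim\operatorname{span}\bigcup_{s\in C_i}S_s\Big),\qquad \rho_i^\ell=\min\Big(r,\ \sum_{s\in C_i}|S_s|\Big)\quad(\ell\ge2).$$

**Theorem 4.1.** *Assume (H1) and (H2), and fix any batches, positive step sizes and cycles.*

*(a) **Frozen base.** Suppose the frozen parameters and all initial factors $B$ have a joint density. Then almost surely, for all $\ell$, all $i$ and all nonempty $I\subset\{1,\dots,p\}$,*
$$\operatorname{rank}A_i^\ell=\rho_i^\ell,\qquad\operatorname{rank}B_i^\ell=r,\qquad \operatorname{rank}\sum_{i\in I}A_i^\ell B_i^\ell=\min\Big(n_\ell,\ n_{\ell-1},\ \sum_{i\in I}\rho_i^\ell\Big).$$

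*(b) **From scratch.** Let $r\ge2$ and let all $W^k=0$. Let the factors $A$ of the first cycle also be random, with a joint density for all the random parameters. Then the same conclusions hold with $\rho_1^\ell$ replaced by $r$.*

The proof is in Appendix C. Part (b) gives the following at once.

**Corollary 4.2.** *In the setting of (b), with cycles of $T$ steps and $d$ distinct inputs per batch, a layer $\ell\ge2$ almost surely needs exactly*
$$1+\left\lceil\frac{\min(n_\ell,n_{\ell-1})-r}{\min(r,dT)}\right\rceil$$
*merges for its accumulated weight to reach full rank.*

In these layers, the gain of $r$ per merge asserted in Corollary 4.2 of AccLoRT is thus correct until saturation when $dT\ge r$, however often the data repeat. When $dT<r$, each merge after the first gains only $dT$.

## 5 Singular Values across Epochs

Repeated examples create rank, but the new directions are small. Let $\operatorname{sv}_j$ denote the $j$-th largest singular value.

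**Theorem 5.1.** *In the setting of Theorem 3.3, let the step size be a constant $\eta$. Split $N$ inputs into $\tau$ disjoint batches with fixed losses, and run through them $E$ times in a fixed order. Almost surely, for every $\ell\ge3$ and $j\le\min(r,EN)$,*
$$\operatorname{sv}_j(A^\ell_{E\tau})=\Theta\big(\eta^{\,2\lceil j/N\rceil-1}\big)\qquad(\eta\to0).$$
*The upper bound holds in every layer and for all values of the random parameters. The implied constants may depend on everything except $\eta$.*

The proof is in Appendix D. Until the adapter is full, the first epoch gives $N$ singular values of order $\eta$, the second gives $N$ of order $\eta^3$, and so on.

## 6 Conclusion

For generic analytic multilayer networks, the rank of every SGD-trained adapter, and of every sum of such adapters in a layer, is determined by the batches, the cycles and the dimensions. Our results concern plain SGD, generic biases and initializations with a density. They do not cover Adam or orthonormalized factors, and the lower bound of Theorem 5.1 is not proved for the second layer. Reaching full rank also does not by itself imply the same loss as full training.

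## A Genericity and Linear Independence

A real analytic function on $\mathbb R^D$ that is not identically zero has a zero set of measure zero (Mityagin, 2015). "Generic" means outside a null set. Applying this fact to a minor gives the following.

**Lemma A.1.** *If a matrix depends analytically on $\theta\in\mathbb R^D$ and has rank at least $\rho$ at one point, it has rank at least $\rho$ for generic $\theta$.*

Call an analytic map $\mathbb R^D\to\mathbb R^K$ a **spanning family** if its coordinates are linearly independent functions. Equivalently, its image spans $\mathbb R^K$. A generic member of a spanning family avoids any given finite list of proper subspaces. In particular, its entries are nonzero and pairwise distinct.

**Lemma A.2.** *Let $\varphi:\mathbb R\to\mathbb R$ be analytic and not a polynomial, let $h_1,\dots,h_N$ be distinct reals, and let $E\ge1$. The functions*
$$(w,b)\mapsto w^k\varphi^{(k)}(wh_i+b),\qquad 1\le i\le N,\quad 0\le k<E,$$
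*are linearly independent.*

*Proof.* A linear relation says that a functional $\mathcal Lg=\sum\alpha_{ik}g^{(k)}(h_i)$ annihilates $h\mapsto\varphi(wh+b)$ for all $w,b$. Differentiating $j$ times in $w$ at $w=0$ gives $\varphi^{(j)}(b)\,\mathcal L(h^j)=0$. No derivative of $\varphi$ vanishes identically, so $\mathcal L$ annihilates all polynomials. Hermite interpolation gives $\alpha=0$. ∎

The next lemma handles repeated data.

**Lemma A.3 (Independence along a trajectory).** *Let $\sigma,\varphi$ be analytic on $\mathbb R$ and not polynomials. For $0\le s<t$, let $Q_s\subset\mathbb R\setminus\{0\}$ be finite and nonempty, and let $\lambda_{q,s}\ne0$ for $q\in Q_s$. Define*
$$\xi_{s+1}=\xi_s-a\,g_s(\xi_s,b),\qquad g_s(\xi,b)=\sum_{q\in Q_s}\lambda_{q,s}\,\sigma'(q\xi+b).$$
*Then the functions $(\xi_0,a,b)\mapsto\varphi(q\xi_s+b)$, indexed by $s<t$ and $q\in Q_s$, are linearly independent on $\mathbb R^3$.*

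*Proof.* We use induction on $t$. The case $t=1$ is Lemma A.2. For $t>1$, write a relation as
$$F(\xi_0,b)+R(\xi_1,a,b)=0,\qquad F(\xi,b)=\sum_{q\in Q_0}\alpha_q\varphi(q\xi+b),$$
where $R$ collects the terms with $s\ge1$ and is analytic on $\mathbb R^3$. Differentiating in $\xi_0$ gives
$$\partial_\xi F(\xi_0,b)+\big(1-a\,\partial_\xi g_0(\xi_0,b)\big)\,\partial_\xi R(\xi_1,a,b)=0 .$$

By Lemma A.2 for $\sigma''$, the function $\partial_\xi g_0$ is nonzero on a dense set. At each point of that set, choose $a=1/\partial_\xi g_0(\xi_0,b)$. The second term vanishes, so $\partial_\xi F\equiv0$. Lemma A.2 for $\varphi'$ gives $q\alpha_q=0$ for all $q$. Hence all $\alpha_q$ vanish.

Thus $R$ vanishes on the image of $(\xi_0,a,b)\mapsto(\xi_1,a,b)$. This map has Jacobian determinant $1$ at $a=0$, so its image contains an open set. Therefore $R\equiv0$, and the induction hypothesis applies to $R$. ∎

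**Lemma A.4.** *Let $\mathcal V_0,\dots,\mathcal V_p$ be subspaces of $\mathbb R^m$. For generic $B_1,\dots,B_p\in\mathbb R^{r\times m}$,*
$$\dim\Big(\mathcal V_0+\sum_{i\ge1}B_i^\top B_i\mathcal V_i\Big)=\min\Big(m,\ \dim\mathcal V_0+\sum_{i\ge1}\min(r,\dim\mathcal V_i)\Big).$$

*Proof.* The upper bound is clear. Let $Z_i$ have $\min(r,\dim\mathcal V_i)$ independent columns in $\mathcal V_i$. For generic matrices $O_i$ of the same sizes, every $O_i^\top Z_i$ is invertible and $\mathcal V_0+\sum\operatorname{col}O_i$ has the stated dimension. Let $B_i$ be $O_i^\top$ padded with zero rows. Then $\operatorname{col}(B_i^\top B_iZ_i)=\operatorname{col}O_i$, and Lemma A.1 finishes the proof. ∎

## B A Decoupling Limit of the SGD Updates

Fix a horizon $t$ and a target layer $\ell$. All iterates are analytic functions of the random parameters. By Lemma A.1, each rank lower bound needs only one parameter value that attains it. We find such values on a curve indexed by $\varepsilon>0$. The data and the step sizes are never changed.

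**Fixed choices.** Choose the following.

- A vector $\omega\in\mathbb R^{n_0}$ such that the numbers $q_z=\omega^\top z$ are nonzero and distinct for the distinct inputs used.
- Vectors $c,v$ such that all $\gamma_{z,s}=v^\top\nabla_{f(z)}\Lambda_s(c,\dots,c)$ are nonzero. Generic $c,v$ work by (H2).
- A number $\beta$ with $\sigma(\beta)\ne0$ and $\kappa:=\sigma'(\beta)\neq0$.

**The curve.** Let $\xi,a\in\mathbb R^{n_1}$ be free. For $k\ge2$, let $w^k\in\mathbb R^{n_k}$ satisfy $w^k_1=0$, with $w^k=0$ for $k>\ell$. Put
$$u^1=\varepsilon a,\qquad u^k=(1,\varepsilon^2,\dots,\varepsilon^2)^\top\in\mathbb R^{n_k},\qquad U_k=\operatorname{diag}(u^k)\quad(k\ge2),$$
$$W^1=\xi\omega^\top,\qquad W^k=e_1(u^{k-1})^\top+w^ke_2^\top\quad(k\ge2),\qquad V=\varepsilon^7v(u^L)^\top. \tag{3}$$
Set $b^2_1=\beta$, and $b_1^k=\beta-\sigma(\beta)$ for $k\ge3$. The other biases are free. In layers $k\ge2$, neuron 1 will carry the gradient backward and neuron 2 will carry the signal forward.

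In every cycle, rescale the variables by
$$\begin{aligned}
A^1&=\varepsilon^4\bar A^1,& B^1&=\varepsilon^{-4}\bar B^1,&\delta^1&=\varepsilon^8\bar\delta^1,\\
A^k&=\varepsilon^5U_k\bar A^k,& B^k&=\varepsilon^{-2}\bar B^k,&\delta^k&=\varepsilon^7U_k\bar\delta^k\qquad(k\ge2).
\end{aligned} \tag{4}$$
The initial values of the factors $\bar B$ are free and do not depend on $\varepsilon$.

**Lemma B.1.** *The rescaled iterates extend to $\varepsilon=0$, jointly analytically in $\varepsilon$, the free parameters and the step sizes. At $\varepsilon=0$, every $\bar B$ is constant and*
$$\bar A\leftarrow\bar A-\eta_s\sum_{z\in S_s}\bar\delta\,(\bar Bx)^\top. \tag{5}$$
*Moreover, at $\varepsilon=0$, for input $z$ at step $s$,*
$$y_1^k=\beta,\qquad y^k_j=w_j^kx_2^k+b_j^k\qquad(k\ge2,\ j\ge2), \tag{6}$$
$$\bar\delta^1_j=\kappa^{L-1}\gamma_{z,s}\,a_j\,\sigma'(y_j^1),\qquad\text{and, if }\ell\ge2,\quad \bar\delta_j^\ell=\kappa^{L-\ell}\gamma_{z,s}\,\sigma'(y_j^\ell). \tag{7}$$

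*Proof.* Let $N^k$ be the current sum of the products $\bar A_i^k\bar B_i^k$. Then $M^1=W^1+N^1$, and $M^k=W^k+\varepsilon^3U_kN^k$ for $k\ge2$. The forward pass is therefore analytic in $\varepsilon$ and the rescaled factors. At $\varepsilon=0$ it gives (6) and $f=c$.

The backward pass starts from
$$\delta^L=\varepsilon^7\,(v^\top\nabla_{f(z)}\Lambda_s)\;u^L\odot\sigma'(y^L),$$
so $\bar\delta^L$ is analytic. It continues with $\delta^{k-1}=\sigma'(y^{k-1})\odot(M^k)^\top\delta^k$, where
$$\varepsilon^{-7}(M^k)^\top\delta^k=\bar\delta_1^k\,u^{k-1}+\varepsilon^2\big((w^k)^\top\bar\delta^k\big)e_2+\varepsilon^3(N^k)^\top U_k^2\bar\delta^k .$$

For $k\ge3$, multiply the right side by $U_{k-1}^{-1}$. The result is analytic, with value $\bar\delta_1^k\mathbf 1+((w^k)^\top\bar\delta^k)e_2$ at $\varepsilon=0$. For $k=2$, divide by $\varepsilon$. The result is analytic, with value $\bar\delta_1^2a$ at $\varepsilon=0$.

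Hence all $\bar\delta^k$ are analytic, and at $\varepsilon=0$ we have $\bar\delta_1^k=\kappa^{L-k+1}\gamma_{z,s}$ for $k\ge2$. Since $w^k=0$ for $k>\ell$, this proves (7).

Finally, substitute (4) into (2). The update of $\bar A$ is exactly (5). The increment of $\bar B$ is an analytic function times $\varepsilon^{16}$ in layer 1, and times $\varepsilon^{14}$ in the other layers. Induction over the steps completes the proof. ∎

**The first layer in the limit.** At $\varepsilon=0$, row $j$ of $M^1$ evolves independently of the other rows. Its trajectory depends only on $(\xi_j,a_j,b_j^1)$ and the matrices $\bar B^1_i$. Suppose that
$$\bar B_i^1=e_1\omega^\top\quad\text{in every cycle}. \tag{8}$$
Then this row equals $\xi_{j,s}\omega^\top$ at step $s$, where $\xi_{j,0}=\xi_j$ and
$$\xi_{j,s+1}=\xi_{j,s}-a_j\sum_{z\in S_s}\eta_s\kappa^{L-1}\gamma_{z,s}q_z\,\sigma'(q_z\xi_{j,s}+b_j^1). \tag{9}$$
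Merging does not change $M^1$, so (9) holds across cycles. It is the recursion of Lemma A.3.

## C Proof of Theorems 3.3 and 4.1

Theorem 3.3 is the case $p=1$ of Theorem 4.1(a), intersected over the countably many $t$.

The upper bounds follow from Proposition 3.2 and subadditivity of rank. If $V=0$, no factor moves, so Lemma A.1 gives $\operatorname{rank}B_i^\ell=r$ almost surely. It remains to bound from below the rank of
$$Q=\sum_{i\in I}A_i^\ell B_i^\ell .$$
The case $I=\{i\}$ then gives the rank of $A_i^\ell$.

**Notation.** Write $n=n_\ell$, $m=n_{\ell-1}$, $\rho_i=\rho_i^\ell$, $K_i=\sum_{s\in C_i}|S_s|$ and $K=\sum_iK_i$. Index the coordinates of $\mathbb R^K$ by the pairs $(z,s)$ with $z\in S_s$, and let $\gamma=(\gamma_{z,s})\in\mathbb R^K$.

In the limit system, let $X\in\mathbb R^{m\times K}$ and $\Delta\in\mathbb R^{n\times K}$ have columns $x^\ell$ and $\bar\delta^\ell$. Let $X_i$ and $\gamma_i$ be the blocks belonging to cycle $i$, and let $H_i$ be the corresponding diagonal matrix of step sizes.

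Let $Y\in\mathbb R^{m\times K}$ have the block $(\bar B_i^\ell)^\top\bar B_i^\ell X_iH_i$ for $i\in I$, and zero blocks otherwise. By (5), at $\varepsilon=0$,
$$\sum_{i\in I}\bar A_i^\ell\bar B_i^\ell=-\Delta Y^\top .$$
For $\varepsilon>0$, the left side differs from $Q$ by an invertible row scaling. Rank is lower semicontinuous, so for part (a) it suffices to choose the free parameters with
$$\operatorname{rank}\Delta Y^\top=\min\Big(n,\ m,\ \sum_{i\in I}\rho_i\Big). \tag{10}$$

### C.1 The first layer

By (7), row $j$ of $\Delta$ is
$$\big(\kappa^{L-1}\gamma_{z,s}\,a_j\,\sigma'(y_j^1(z,s))\big)_{z,s}.$$
Under (8), this is a spanning family in $(\xi_j,a_j,b_j^1)$, by Lemma A.3 with $\varphi=\sigma'$. So $K$ of its members form a basis. By continuity, the family remains spanning for all $(\bar B_i^1)_i$ near (8).

The columns of $X$ are the inputs themselves. By Lemma A.4, we can choose $(\bar B_i^1)_i$ in this neighborhood with $\operatorname{rank}Y=\min(m,\sum_I\rho_i)$.

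The rows of $\Delta$ can be chosen independently of one another, and the possible rows of $\Delta Y^\top$ span $\operatorname{col}Y$. Choosing them one at a time gives (10).

### C.2 The later layers

Impose (8). We choose $X$, then $Y$, then $\Delta$. By (6), (7) and (9), no choice affects an earlier one.

**Choice of $X$.** Regard each coordinate $x_j^k$ as a vector in $\mathbb R^K$. By Lemma A.3 with $\varphi=\sigma$, each $x_j^2$ ranges over a spanning family in its own parameters.

Suppose $2\le k<\ell$ and $x_2^k$ has distinct entries. By Lemma A.2, each $x_j^{k+1}=\sigma(w_j^kx_2^k+b_j^k)$ with $j\ge2$ ranges over a spanning family. A generic choice again gives $x_2^{k+1}$ distinct entries.

Proceeding through the layers, we find that rows $2,\dots,m$ of $X$ can be chosen independently from a spanning family. Row 1 has no zero entry: it is generic if $\ell=2$, and it is constant with value $\sigma(\beta)$ if $\ell\ge3$.

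Fix $i_0\in I$, and choose the remaining rows generically, one at a time. Then

1. $\operatorname{rank}X_i=\min(m,K_i)$ for all $i$;
2. $X_{i_0}H_{i_0}\gamma_{i_0}\neq0$;
3. row 2 of $X$ has distinct entries.

Indeed, these conditions only require each new row to avoid finitely many proper subspaces.

**Choice of $Y$.** By property 1 and Lemma A.4, generic $(\bar B_i^\ell)_i$ give $\operatorname{rank}Y=\min(m,\sum_I\rho_i)$. By property 2, $Y\gamma$ is a nonzero polynomial function of these matrices. So generically $Y\gamma\ne0$ as well.

**Choice of $\Delta$.** Row 1 of $\Delta$ is $\kappa^{L-\ell+1}\gamma^\top$, so row 1 of $\Delta Y^\top$ is nonzero. For $j\ge2$, row $j$ of $\Delta$ is
$$\Delta_j=\big(\kappa^{L-\ell}\gamma_{z,s}\,\sigma'(w_j^\ell x_2^\ell(z,s)+b_j^\ell)\big)_{z,s}. \tag{11}$$
By property 3 and Lemma A.2, this is a spanning family in $(w_j^\ell,b_j^\ell)$. Each further row can therefore be chosen to raise the rank of $\Delta Y^\top$, until that rank equals $\min(n,\operatorname{rank}Y)$. This proves (10), and part (a).

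### C.3 Training from scratch

**Realizing the curve.** Now the frozen matrices are zero, and the symbols $W^k$ refer only to the expressions in (3). We realize them with the first adapters.

In layer 1, keep the scaling (4) and let the initial $\bar A_1^1$ be free. Under (8), the choice $\bar A_1^1=\xi e_1^\top$ gives the initial weight $\xi\omega^\top$.

For $k\ge2$, replace the scaling of the first-cycle factors by
$$A_1^k=[\,e_1,\ w^k,\ \varepsilon^3U_kR^k\,]+\varepsilon^7\hat A^k,\qquad B_1^k=[\,u^{k-1},\ e_2,\ Z^k\,]^\top+\varepsilon^7\hat B^k .$$
Here $R^k$ and $Z^k$ are free matrices with $r-2$ columns, and initially $\hat A^k=0$ and $\hat B^k=0$. Since $\delta^k=\varepsilon^7U_k\bar\delta^k$, the updates of $\hat A^k$ and $\hat B^k$ are analytic. Also
$$A_1^kB_1^k=W^k+\varepsilon^3U_k\big(R^k(Z^k)^\top+O(\varepsilon^2)\big),$$
with an analytic remainder. So $M^k$ has the form used in Lemma B.1, and that proof goes through. Equation (5) holds for all adapters except these first ones.

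If $1\notin I$, Sections C.1 and C.2 apply as before. Assume from now on that $1\in I$, and form $Y$ from $I\setminus\{1\}$. We must show that $Q$ can have rank $\min(n,\rho_*)$, where
$$\rho_*=\min\Big(m,\ r+\sum_{i\in I\setminus\{1\}}\rho_i\Big).$$

**The first layer.** Choose $\bar B_1^1$ of rank $r$, and then the other $\bar B_i^1$, all near (8), so that $\operatorname{row}\bar B_1^1+\operatorname{col}Y$ has dimension $\rho_*$. Lemma A.4 permits this.

At $\varepsilon=0$, row $j$ of $Q$ is congruent to $-\Delta_jY^\top$ modulo $\operatorname{row}\bar B_1^1$, and $\Delta_j$ ranges over a spanning family. If $a_j=0$, the row keeps its initial value, which is an arbitrary element of $\operatorname{row}\bar B_1^1$. The possible rows therefore span $\operatorname{row}\bar B_1^1+\operatorname{col}Y$. They are chosen independently, so rank $\min(n,\rho_*)$ is attained.

**The later layers.** Choose $X$ as in Section C.2, with $a_1\neq0$. Drop the superscript $\ell$ from $w,b,R,Z$. Then
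$$Q=e_1(u^{\ell-1})^\top+we_2^\top+\varepsilon^3U_\ell\big(RZ^\top-\Delta Y^\top+O(\varepsilon)\big).$$

Let $o=a$ if $\ell=2$, and $o=e_1$ otherwise. Then $o$ and $e_2$ are independent. Choose $Z$ so that $\mathcal V_0=\operatorname{span}(o,e_2)+\operatorname{col}Z$ has dimension $r$. By Lemma A.4, choose the $\bar B_i^\ell$ with $\dim(\mathcal V_0+\operatorname{col}Y)=\rho_*$. Set $w_2=1$, $b_2=0$, and set row $R_2$ to zero.

Now apply invertible row operations. Divide row 1 by $\varepsilon$ if $\ell=2$, and replace row $Q_j$ by $\varepsilon^{-5}(Q_j-w_jQ_2)$ for $j\ge3$. As $\varepsilon\to0$, the rows converge to
$$o^\top,\qquad e_2^\top,\qquad R_jZ^\top-(\Delta_j-w_j\Delta_2)Y^\top\quad(j\ge3).$$

The family $(w_j,b_j)\mapsto\Delta_j-w_j\Delta_2$ is spanning, because its derivative in $b_j$ is spanning by (11) and Lemma A.2 for $\sigma''$. Since $R_j$ is free, the possible rows with $j\ge3$ span $\operatorname{col}Z+\operatorname{col}Y$. Choosing them successively gives a limit of rank $\min(n,\rho_*)$.

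In both cases, semicontinuity and Lemma A.1 complete the proof of (b). ∎

## D Proof of Theorem 5.1

**A graded expansion.** Let $\theta$ collect all adapters, and let $\Psi_\eta$ be the map that performs one epoch. It is jointly analytic in $(\theta,\eta)$, and $\Psi_0$ is the identity. For analytic $\phi(\theta,\eta)$, the function
$$D_\eta\phi=\frac{\phi(\Psi_\eta(\theta),\eta)-\phi(\theta,\eta)}{\eta}$$
is analytic. At $\eta=0$, the operator is differentiation along the vector field $\partial_\eta\Psi_\eta|_{\eta=0}$. Also
$$\phi(\Psi_\eta^e(\theta),\eta)=\sum_{k\le e}\binom ek\eta^kD_\eta^k\phi .$$

For an input $z$, let $\delta_z$ and $\zeta_z$ be the values of $\delta^\ell$ and $B^\ell x^\ell$ at its visit during an epoch. We view them as functions of $\eta$ and of the state at the start of that epoch. Summing (2) gives
$$A^\ell_{E\tau}=-\eta\sum_z\sum_{k,k'<E}\Gamma_{kk'}\,\eta^{k+k'}(D_\eta^k\delta_z)(D_\eta^{k'}\zeta_z)^\top,\qquad\Gamma_{kk'}=\sum_{e<E}\binom ek\binom e{k'},$$
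with all functions evaluated at the initial state.

The matrix $\big(\binom ek\big)_{e,k<E}$ is unit triangular, so $\Gamma$ is positive definite. Write $\Gamma=P\operatorname{diag}(d_0,\dots,d_{E-1})P^\top$, with $P$ unit lower triangular and all $d_k>0$. Then
$$A^\ell_{E\tau}=-\sum_{k<E}d_k\,\eta^{2k+1}F_k(\eta)\,G_k(\eta)^\top. \tag{12}$$
Here $F_k$ has the $N$ columns $\sum_{i\ge k}P_{ik}\eta^{i-k}D_\eta^i\delta_z$, and $G_k$ is formed in the same way from $\zeta_z$. Both are analytic in $\eta$, with
$$F_k(0)=[D_0^k\delta_z]_z,\qquad G_k(0)=[D_0^k\zeta_z]_z .$$

**Upper bound.** The first $k$ terms of (12) have total rank at most $kN$, and the remaining terms are $O(\eta^{2k+1})$. Hence
$$\operatorname{sv}_j(A^\ell_{E\tau})=O\big(\eta^{2\lceil j/N\rceil-1}\big). \tag{13}$$

**Reduction to one coefficient.** Fix $j\le\min(r,EN)$ and put $\nu=\sum_{i\le j}(2\lceil i/N\rceil-1)$. Consider the minor of $A^\ell_{E\tau}$ on rows $2,\dots,j+1$ and columns $1,\dots,j$.

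Let $F$ consist of rows $2,\dots,j+1$ of $[F_0(0),\dots,F_{E-1}(0)]$. Let $G$ consist of rows $1,\dots,j$ of $[G_0(0),\dots,G_{E-1}(0)]$. Give the columns of block $k$ degree $k$, and let $\mathcal J$ be the collection of $j$-element column sets of least total degree. All sets in $\mathcal J$ have the same multiset of degrees.

By (12) and the Cauchy–Binet formula, the coefficient of $\eta^\nu$ in the minor is a nonzero constant times
$$\Omega=\sum_{J\in\mathcal J}\det F_{:,J}\,\det G_{:,J}.$$
If $\Omega\ne0$, then $\operatorname{sv}_1\cdots\operatorname{sv}_j\ge c_0\eta^\nu$ for some $c_0>0$ and all small $\eta$. Together with (13) for the first $j-1$ singular values, this gives the required lower bound on $\operatorname{sv}_j$.

The coefficient is analytic in the random parameters, so one nonzero value suffices. On the curve of Appendix B, the minor is $\varepsilon^{7j}$ times the same minor of $\bar A^\ell_{E\tau}$, and the latter is jointly analytic in $(\varepsilon,\eta)$. It is therefore enough to make its coefficient of $\eta^\nu$ nonzero at $\varepsilon=0$.

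**A nonzero value.** Impose (8) and set $a_2=1$. Since $\ell\ge3$, equations (6) and (7) show that $x^\ell$ and $\bar\delta^\ell$ depend on the state only through the scalar $\xi=\xi_{2,s}$. The derivation of (12) applies to the limit system with this scalar state. By (9),
$$D_0=g(\xi)\,\partial_\xi,\qquad g(\xi)=-\kappa^{L-1}\sum_z\gamma_zq_z\,\sigma'(q_z\xi+b_2^1),$$
where $\gamma_z$ is the common value of $\gamma_{z,s}$ over the visits to $z$. Let $\xi_*$ be the initial value of $\xi$.

Call a collection of functions $(h_z(\xi))_z$ *separated* if the values $h_z(\xi_*)$ are distinct and every $h_z'(\xi_*)$ is nonzero. By Lemma A.2, a generic pair $(\xi_*,b_2^1)$ makes $g(\xi_*)\ne0$ and makes $x_2^2$ separated. If $h$ is separated, then so is $\sigma(wh+b)$ for generic $(w,b)$. We can therefore make $x_2^{\ell-1}$ separated.

For separated $h$ and $\varphi\in\{\sigma,\sigma'\}$, the map
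$$(w,b)\mapsto\big(D_0^k\,\varphi(wh_z+b)\big|_{\xi_*}\big)_{z,\ k<E} \tag{14}$$
is a spanning family in $\mathbb R^{EN}$. Indeed, by the chain rule it is obtained from the family in Lemma A.2 by a triangular transformation that does not depend on $(w,b)$. The diagonal entries of this transformation are $(g(\xi_*)h_z'(\xi_*))^k\ne0$.

Give $\bar B^\ell$ the rows $e_2^\top,\dots,e_{r+1}^\top$. The rows of $G$ are then independent choices from (14), with $\varphi=\sigma$ and $h=x_2^{\ell-1}$. Fix $J_0\in\mathcal J$. Choose these rows generically, so that $\det G_{:,J_0}\ne0$ and $x_2^\ell$ is separated.

By (7), the rows of $F$ are now independent choices from (14), with $\varphi=\sigma'$ and $h=x_2^\ell$, up to fixed nonzero column factors. With $G$ fixed, $\Omega$ is multilinear in the rows of $F$. It is not the zero form, since it equals $\det G_{:,J_0}$ when those rows are the unit vectors indexed by $J_0$. A nonzero multilinear form cannot vanish on all tuples drawn from a spanning set. Some choice therefore gives $\Omega\ne0$. ∎
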